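# DL-Lite Bayesian Networks with Role Hierarchies: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauá and Cozman proved that inference with positive evidence takes polynomial time in Bayesian networks specified in DL-Lite, even when the network is part of the input. Their language has no role inclusions. We extend their theorem to every family of role hierarchies that excludes four patterns of some fixed size, with positive evidence on concepts and root relations. This covers all tree-shaped hierarchies and many with multiple inheritance. We also prove that the condition is tight when concept definitions may mention root relations: every other class of hierarchies closed under renaming and deleting roles has #P-hard inference. The hardness reduction uses polynomial advice if inclusions mix role names with inverses, and no advice otherwise.

## 1 Introduction

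A probabilistic ontology can be large in two ways: it may describe many individuals, and it may use many concepts and roles. Lifted inference usually addresses the first kind of growth and keeps the vocabulary fixed. Mauá and Cozman [11] found a language that tolerates both. In their DL-Lite Bayesian networks, the probability of positive evidence is computable in time polynomial in the network, the domain and the evidence together. They asked whether similar results hold for other members of the DL-Lite family.

In this paper we address that question for *role inclusions*, a central construct of the dialect behind OWL 2 QL [1, 3]. For instance, we wish to combine the definition $\mathsf{Collaborator}\equiv\mathsf{Researcher}\sqcap\exists\mathsf{worksWith}$ with

$$\mathsf{supervises}\sqsubseteq\mathsf{worksWith},\qquad \mathsf{coauthor}\sqsubseteq\mathsf{worksWith},\qquad \mathsf{worksWith}\sqsubseteq\mathsf{worksWith}^-.$$

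The algorithm of [11] solves a separate counting problem for each role. Inclusions destroy the independence on which this rests.

Our main contribution is to determine which hierarchies preserve tractability, for positive evidence on concepts and root relations. We identify four obstructions, called fans, spiders, fences and barbells. If those of some fixed order are absent, exact inference is polynomial, however many roles there are (Theorem 1). The degree of the polynomial depends on the excluded order. The theorem of [11] is the case without inclusions. Conversely, inference is #P-hard on every hereditary class containing obstructions of unbounded order (Theorem 2). This lower bound uses definitions that mention root relations, and it uses polynomial advice when inclusions mix names with inverses.

Section 2 gives background and Section 3 defines the networks. Sections 4 and 5 present the algorithm and the lower bound. The algorithm depends on a decomposition theorem for partial orders, proved in Section 6. Section 7 discusses earlier work, and Section 8 treats other kinds of evidence.

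## 2 DL-Lite, and role hierarchies

A *role* is a role name $r$ or its inverse $r^-$, where $r^-(a,b)$ means $r(b,a)$ and $(r^-)^-=r$. A *hierarchy* $H$ is a finite set of role names with a set of inclusions $R\sqsubseteq R'$ between roles. Let $\sqsubseteq^*$ be the least preorder containing $R\sqsubseteq R'$ and $R^-\sqsubseteq R'^-$ for each given inclusion. Identifying equivalent roles yields a partial order $(Q,\le)$, and inversion is an automorphism of $Q$. The hierarchy is *plain* if every given inclusion is between two role names.

We need some terminology for finite partial orders. Two elements *meet* if they have a common lower bound. They *cross* if they meet and are incomparable. A *cluster* is a nonempty antichain that is connected under the crossing relation. The *depth* of $x$ is the largest number of elements in a chain strictly above $x$. Thus $x<x'$ implies $\operatorname{depth}(x)>\operatorname{depth}(x')$. Inversion preserves depth, so distinct comparable elements are never inverses of each other.

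For $k\ge2$, the *obstructions of order $k$* are the following partial orders. They have no comparabilities beyond those described.

- The **fan** has $p<r_i$ for $i=1,\dots,k$.
- The **spider** has $p_i<c$ and $p_i<r_i$ for $i=1,\dots,k$.
- The **fence** has *tops* $t_0,\dots,t_k$ and *bottoms* $b_1,\dots,b_k$, with $b_i<t_{i-1}$ and $b_i<t_i$.
- A **barbell** is a fence with $\ell$ bottoms, $1\le\ell\le k$, in which $t_0$ is replaced by a $k$-element chain above $b_1$, and $t_\ell$ by a $k$-element chain above $b_\ell$.

A hierarchy is *$k$-free* if no induced suborder of $Q$ is an obstruction of order $k$.

**Example 1.** If the elements above each element form a chain, as in the hierarchy of the introduction, then the hierarchy is 2-free. More generally, it is $k$-free if each connected component of the crossing relation has fewer than $k$ elements. Large components can also occur. The hierarchy with $r_i\sqsubseteq r_j$ whenever $j\ge i+2$ is 3-free, because no three names form an antichain and no name is incomparable with three other names.

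## 3 DL-Lite Bayesian networks over a hierarchy

In a *network over $H$*, each role name $r$ has a *seed* $r^\circ$. This is a binary root relation with a rational assessment $\mathbb P(r^\circ)=\alpha_r\in[0,1]$. Write $(r^-)^\circ=(r^\circ)^-$. The roles are defined by

$$R'(a,b)\iff\bigvee_{R\sqsubseteq^*R'}R^\circ(a,b).$$

Thus facts are generated independently and then closed under the inclusions.

Concepts are specified as in [11]. Each primitive concept is a root with a rational assessment. Every other concept is defined, acyclically, by a conjunction of concepts, negated primitive concepts, and formulas $\exists R$ or $\exists R^\circ$. Here $\exists R$ holds at $a$ if $R(a,b)$ holds for some $b$. A domain $\mathcal D$ is given as a list of $n$ individuals. All groundings of roots are independent, and they determine the other groundings.

Evidence is *admissible* if it consists of positive assignments to groundings of concepts and seeds. When $H$ has no inclusions, each role equals its seed, and we recover the networks and the positive evidence of [11]. Section 8 explains why unrestricted positive evidence on derived roles must be excluded.

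We call the relations $R^\circ$ *ports*, so each seed has two ports. Let $\widehat Q$ be obtained from $Q$ by adding each port $R^\circ$ as a new minimal element, below $R$ and everything above $R$. For $T\subseteq\widehat Q$, let ${\downarrow}T$ be the set of ports that are less than or equal to some member of $T$. For $x\in\widehat Q$, the formula $\exists x$ holds at $a$ exactly when $\exists\pi$ holds at $a$ for some $\pi\in{\downarrow}\{x\}$.

## 4 Marginal inferences

Our first result is the following.

**Theorem 1.** *Fix $k\ge2$. Given a $k$-free hierarchy, a network over it, a domain, and admissible evidence $\mathbf E$, the probability $\mathbb P(\mathbf E)$ is computable exactly in time polynomial in the size of the whole input.*

We express the probability as a signed sum, and then evaluate that sum along a tree.

As in [11], first propagate each positive assignment of a defined concept to its conjuncts, visiting each grounding once. The evidence becomes a conjunction of three parts: literals on primitive concepts, true seed groundings, and *demands* $\exists x(a)$ with $x\in\widehat Q$. If the literals conflict, the answer is zero.

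Delete each demand that is implied by one of the true seed groundings. Every remaining demand is a disjunction of seed groundings that are not assigned in the evidence. Hence the three parts are independent. The probabilities of the first two are products of known numbers. It remains to compute the probability $\gamma$ of all demands. Let $A_a\subseteq\widehat Q$ be the set of elements demanded at $a$.

**Proposition 1.** *Put $f_r(i,j)=(1-\alpha_r)^{n^2-(n-i)(n-j)}$, with $0^0=1$. Then*

$$\gamma=\sum_{(T_a\subseteq A_a)_{a\in\mathcal D}}(-1)^{\sum_a|T_a|}\prod_r f_r\big(X_{r^\circ},X_{(r^\circ)^-}\big),\qquad X_\pi=|\{a:\pi\in{\downarrow}T_a\}|.\tag{1}$$

*Proof.* Apply inclusion–exclusion to the demands. All demands selected by the sets $T_a$ fail exactly when, for each name $r$, a specified set of $X_{r^\circ}$ rows and a specified set of $X_{(r^\circ)^-}$ columns of the matrix of $r^\circ$ are false. These rows and columns contain $n^2-(n-X_{r^\circ})(n-X_{(r^\circ)^-})$ entries. Distinct seeds are independent. □

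We may keep only the minimal members of each $A_a$, since they imply the others. Split the resulting antichain into its connected components under crossing. Call these clusters *requests*, and let $M$ be their total number over all individuals. Two requests of one individual have no common port below them. So (1) is unchanged if we select a subset $T$ of each request and let $X_\pi$ count the requests with $\pi\in{\downarrow}T$.

An *item* is a request or a seed. For a set $S$ of items, let $P_S$ consist of both ports of every seed in $S$. Section 6 proves the following.

**Proposition 2.** *For each $k$ there are constants $w$ and $\tau$ with the following property. If the hierarchy is $k$-free, every request has at most $w$ members, and one can construct in polynomial time a binary tree whose leaves are the items, such that for the set $S$ of items under any node:*

1. *the sets ${\downarrow}T\setminus P_S$, where $T$ is a subset of a request in $S$, take at most $\tau$ values;*
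2. *the sets ${\downarrow}T\cap P_S$, where $T$ is a subset of a request outside $S$, take at most $\tau$ values.*

Consider such a set $S$. A selection of subsets for some requests has a sign $(-1)^{\sum|T|}$ and a *count vector*, the sum of the indicator vectors of the sets ${\downarrow}T$. Let $U_S$ contain the count vectors of selections for the requests in $S$, restricted to the ports outside $P_S$. Let $V_S$ contain the count vectors of selections for the requests outside $S$, restricted to $P_S$.

By Proposition 2, both sets have at most $(M+1)^\tau$ members. They can be listed by adding one request at a time and removing duplicates, because the same bound holds for partial sums.

For $u\in U_S$ and $v\in V_S$, define

$$\Psi_S(u,v)=\sum(-1)^{\sum|T|}\prod_{r:\,r^\circ\in S}f_r\big(x_{r^\circ}+v_{r^\circ},\ x_{(r^\circ)^-}+v_{(r^\circ)^-}\big).$$

The sum is over selections for the requests in $S$ whose count vector $x$ equals $u$ outside $P_S$. At a leaf, this table is computed directly. If the children of $S$ are $S_1$ and $S_2$, then

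$$\Psi_S(u,v)=\sum_{u_1,u_2}\Psi_{S_1}\big(u_1,\ v|_{P_{S_1}}+u_2|_{P_{S_1}}\big)\,\Psi_{S_2}\big(u_2,\ v|_{P_{S_2}}+u_1|_{P_{S_2}}\big),$$

where $u_i\in U_{S_i}$ and $u_1+u_2=u$ on the ports outside $P_S$. Indeed, the selection in $S_1$ affects the factors of $S_2$ only through $u_1$, and conversely. The second arguments belong to $V_{S_1}$ and $V_{S_2}$ by definition.

The root table has one entry, which is $\gamma$. Each merge examines at most $(M+1)^{3\tau}$ triples $(u_1,u_2,v)$. All entries have absolute value at most $2^{wM}$ and have the common denominator $\prod_r d_r^{\,n^2}$, where $d_r$ is the denominator of $\alpha_r$. Their bit lengths are therefore polynomial. This proves Theorem 1. □

**Example 2.** For a plain hierarchy that is a forest, the computation is short. Regard $r^\circ$ as an extra child of $r$, and let $m_x$ be the number of individuals having $x$ as a minimal demand. For each name or seed $x$, put

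$$G_x(i,j)=\sum_{i',j'}(-1)^{i'+j'}\binom{m_x}{i'}\binom{m_{x^-}}{j'}\,G'_x(i+i',j+j'),$$

where $G'_{r^\circ}=f_r$, and $G'_r$ is the product of the $G_x$ over the children $x$ of $r$. Each individual has at most one minimal demand above any port, so the counts add along paths and never exceed $n$. By (1), $\gamma$ is the product of $G_r(0,0)$ over the roots of the forest. Summing over $i'$ and $j'$ successively takes $O(hn^3)$ arithmetic operations for $h$ role names.

## 5 Intractable hierarchies

A class of hierarchies is *hereditary* if it is closed under renaming and under deleting role names. Deletion keeps all entailed inclusions among the remaining roles. *Inference over $\mathcal H$* is the problem of computing $\mathbb P(\mathbf E)$, given a hierarchy in $\mathcal H$, a network over it, a domain, and admissible evidence.

**Theorem 2.** *Let $\mathcal H$ be hereditary. If there is a $k$ such that all members of $\mathcal H$ are $k$-free, inference over $\mathcal H$ takes polynomial time. Otherwise it is #P-hard under polynomial-time Turing reductions with polynomial advice. No advice is needed if all members of $\mathcal H$ are plain.*

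We reduce from counting perfect matchings in bipartite graphs, which is #P-complete [13]. The first step is to extract simpler sums from (1).

Let $A_1,\dots,A_M\subseteq\widehat Q$. Let $F$ and $K$ be disjoint sets of ports, called *forced* and *tested*, such that **no inverse of a tested port belongs to $F\cup K$**. A selection $T_i\subseteq A_i$ is *full* if ${\downarrow}T_i\cap F={\downarrow}A_i\cap F$ for every $i$. Write $X_\pi=|\{i:\pi\in{\downarrow}T_i\}|$.

**Lemma 1.** *With an oracle for inference over the given hierarchy, the following are computable in polynomial time.*

*(a) For nonnegative integers $m_\pi$ given in unary, the polynomial*

$$\Phi(z)=\sum_{\text{full selections}}(-1)^{\sum|T_i|}\prod_{\pi\in K}(z-X_\pi)^{m_\pi}.$$

*(b) For integers $\lambda_\pi\in\{0,\dots,M\}$, the number*

$$\sum_{\text{full selections}}(-1)^{\sum|T_i|}\prod_{\pi\in K}(\lambda_\pi-X_\pi).$$

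*Proof.* (a) Any demand can be expressed by positive evidence on a concept defined as $\exists x$. Put $m=\sum m_\pi$ and take $n>M+m$ individuals. Give the first $M$ the demand sets $A_i$. For each $\pi\in K$, give $m_\pi$ fresh individuals the demand $\pi^-$. Finally, for each $\pi\in F$ with $\pi^-\notin F$, add $\pi$ as an *auxiliary* demand of every individual that has no demand $x\ge\pi$.

Give probability $\varepsilon$ to seeds with a tested port, $1-\theta$ to seeds with a forced port, and zero to all others. The probability of the demands is a polynomial of polynomial degree in $\varepsilon$ and $\theta$. We recover it by interpolation on a rational grid in $[0,1]^2$.

Consider the exponent $n^2-(n-X_\pi)(n-X_{\pi^-})$ of $\theta$ contributed in (1) by a seed with a forced port $\pi$. If $\pi^-\notin F$, then $X_{\pi^-}\le M<n$, so the exponent attains its maximum $n^2$ exactly when $X_\pi=n$. If both ports are forced, both counts are below $n$, and the exponent is strictly increasing in each. It is then largest exactly when both counts are as large as possible.

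Let $D$ be the sum of these maxima. A term has degree $D$ in $\theta$ exactly when its selection from the $A_i$ is full and every auxiliary demand is selected. The auxiliary demands contribute a known sign.

Now fix the selection from the $A_i$, and sum over the $m_\pi$ added demands $\pi^-$ of a tested port. By the binomial theorem, the factor of its seed becomes a power of $1-\varepsilon$ times

$$\big(1-(1-\varepsilon)^{n-X_\pi}\big)^{m_\pi}=\varepsilon^{m_\pi}(n-X_\pi)^{m_\pi}+O(\varepsilon^{m_\pi+1}).$$

Thus the coefficient of $\theta^D\varepsilon^m$ is $\Phi(n)$, up to the known sign. Since $\deg\Phi\le m$, using $m+1$ consecutive values of $n$ determines $\Phi$.

(b) For $j\ge0$ we have

$$\sum_{i=0}^j(-1)^i\binom ji(u-i)^{j+1}=(j+1)!\,(u-j/2).$$

Indeed, the left side is a $j$th finite difference, so it is linear with slope $(j+1)!$. It vanishes at $u=j/2$ by the symmetry $i\leftrightarrow j-i$.

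For each tested $\pi$, append $j_\pi=2(M-\lambda_\pi)$ copies of the set $\{\pi\}$, and put $m_\pi=j_\pi+1$. Apply (a) and evaluate at $z=M$, the original number of sets. Summing over the appended sets replaces the factor of $\pi$ by $(j_\pi+1)!\,(\lambda_\pi-X_\pi)$. □

A *block* is a set of $M$ tested ports whose counts agree in every selection that contributes to the sum. Given $\lambda\in\{0,\dots,M\}$, assign the other $M$ values in that range to these ports. Their product in (b) is a known nonzero multiple of the indicator that the common count is $\lambda$. So **we can prescribe the count on each of several disjoint blocks**.

**Proposition 3.** *Let $G$ be a bipartite graph with $N\ge1$ vertices on each side, $M$ edges, and no isolated vertex. Given $G$, a hierarchy, and an obstruction in it of order $k\ge31M^2$, the number $\operatorname{pm}(G)$ of perfect matchings is computable in polynomial time with an oracle for inference over that hierarchy.*

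*Proof.* For each $x\in Q$, fix a role $R$ representing it and put $x^\circ=R^\circ$. For $y\in Q$ we have $x^\circ\le y$ exactly when $x\le y$. To test or force $x$ means to test or force $x^\circ$. The hypothesis of Lemma 1 holds provided no tested element is the inverse of a different tested or forced element. Note that $N\le M$.

For fans and spiders we take $F=\emptyset$, and evaluate $\Phi$ at the number of sets $A_i$. By inclusion–exclusion, this value counts the ways to distribute $m_\pi$ labelled tokens of each tested port $\pi$ among the indices $i$, so that for each $x\in A_i$, index $i$ receives a token of a port below $x$.

*Fan.* Choose $2N$ upper elements with no inverse pair, and name them $r_v$ for the vertices $v$ of $G$. Test these and $p$. For each edge $e=uv$, put $A_e=\{r_u,r_v\}$. Use one token for each $r_v$ and $M-N$ tokens for $p$.

At least $N$ edges receive no $p$-token, and each of them needs the tokens of both its endpoints. So there are exactly $N$ such edges, and they form a perfect matching. The count is $(M-N)!\operatorname{pm}(G)$.

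*Spider.* Choose $N$ legs $(p_v,r_v)$, indexed by the right vertices, with no inverse pair among their elements. This can be done greedily, since each chosen leg rules out at most two others. Test all elements of these legs. For each left vertex $u$, put $A_u=\{c\}\cup\{r_v:uv\text{ is an edge}\}$. Use one token for $p_v$ and $\deg(v)-1$ tokens for $r_v$.

The $\deg(v)$ tokens below $r_v$ must go bijectively to the neighbours of $v$. Each left vertex must also receive one of the $N$ tokens of the elements $p_v$. The count is $\operatorname{pm}(G)\prod_v(\deg(v)-1)!$, with the product over right vertices.

For the other two obstructions we force every bottom. Consider consecutive tops $t_0,\dots,t_\ell$ in one demand set, and let the bit $\xi_i$ indicate that $t_i$ is selected. Fullness requires $\xi_{i-1}\vee\xi_i$ for each $i$. Sum $(-1)^{\xi_1+\dots+\xi_{\ell-1}}$ over the allowed interior bits, and call the result $W_\ell(\xi_0,\xi_\ell)$. With $J=\operatorname{diag}(1,-1)$, we have $W_\ell=W_1(JW_1)^{\ell-1}$ and

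$$W_1=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad W_2=\begin{pmatrix}-1&-1\\-1&0\end{pmatrix},\qquad W_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad W_{\ell+3}=W_\ell.\tag{2}$$

Number each side of $G$ by $1,\dots,N$, and write an edge as $e=(i(e),j(e))$.

*Barbell.* Each of the two chains contains at most one inverse of a bottom, because those inverses form an antichain. Neither chain contains an inverse pair. Since $k\ge2NM+1$, we can choose $NM$ tested elements in the first chain, and then $NM$ in the second, satisfying the hypothesis of Lemma 1.

In each chain, divide the tested elements into $N$ consecutive groups of size $M$, numbered upwards. Let $A_e$ consist of the highest element of group $i(e)$ in the first chain, the highest element of group $j(e)$ in the second, and $t_1,\dots,t_{\ell-1}$. Let $x_e$ and $y_e$ indicate selection of the two chain elements. Each group is a block. The count is $\sum_{i(e)\ge i}x_e$ on group $i$ of the first chain, and $\sum_{j(e)\ge j}y_e$ on group $j$ of the second. By prescribing these counts we impose

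$$\sum_{i(e)=i}x_e=1,\qquad \sum_{j(e)=j}y_e=\begin{cases}1&\text{if }3\mid\ell,\\ \deg(j)-1&\text{otherwise.}\end{cases}$$

Edge $e$ has weight $(-1)^{x_e+y_e}W_\ell(x_e,y_e)$. If $3\mid\ell$, nonzero weight requires $x_e=y_e$. Otherwise, (2) requires either $x_e+y_e\ge1$ for all $e$, or $x_e+y_e\le1$ for all $e$. As $\sum_e(x_e+y_e)=M$ in that case, we get $y_e=1-x_e$.

In every case the surviving vectors $x$ are exactly the perfect matchings. Each has weight $(-1)^N$, $(-1)^M$ or $1$, according as $\ell\equiv0$, $1$ or $2\pmod 3$.

*Fence.* Call a top *bad* if its inverse is a bottom, and let $\beta$ be the number of bad tops. Exactly $\beta$ bottoms are inverses of tops. If $t_i$ is bad and $i\ge1$, then $b_i$ is not one of them: otherwise $b_i^-<t_i^-$ would put a top below a bottom. Hence $2\beta-1\le k$.

At least $(k-7)/2\ge12NM$ of the tops $t_2,\dots,t_{k-2}$ are therefore not bad. Keep those with the most frequent index modulo 3, and discard one member of each inverse pair. At least $2NM$ remain. Test $2NM$ of them, divided along the fence into groups of size $M$: first the left groups $1,\dots,N$, then the right groups $1,\dots,N$.

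For an edge $e$, let $t_g$ be the first top of left group $i(e)$ and $t_h$ the last top of right group $j(e)$. Put $A_e=\{t_{g-1},\dots,t_{h+1}\}$. The bottoms $b_{g-1}$ and $b_{h+2}$ force selection of both end tops. These contribute sign $+1$ and impose no condition on the other tops.

Sum over the remaining tops whose indices are not congruent to $g$; none of them is tested. By (2), the bits of $t_g,t_{g+3},\dots,t_h$ must then have a common value $x_e$. If there are $s+1$ such bits, their signs and the $s$ factors $W_3$ give weight $(-1)^{(2s+1)x_e}=(-1)^{x_e}$.

After this summation each group is a block. Left group $i$ has count $\sum_{i(e)\le i}x_e$, and right group $j$ has count $\sum_{j(e)\ge j}x_e$. Prescribe the values $i$ and $N-j+1$, respectively. The resulting sum is $(-1)^N\operatorname{pm}(G)$. □

We can now prove Theorem 2. Its first part is Theorem 1. Otherwise, $\mathcal H$ contains an obstruction of every order $k$. Such an obstruction has at most $4k$ elements, so by heredity it occurs in a member with at most $4k$ role names. This member, with the obstruction marked, is the advice needed for Proposition 3.

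Suppose all members are plain. An obstruction is connected under comparability, so it lies entirely among the names or entirely among their inverses. By inversion and heredity, the obstruction itself is a hierarchy in $\mathcal H$. Thus $\mathcal H$ contains all fans, all spiders, all fences, or barbells of unbounded order. In the last case, either their lengths $\ell$ are unbounded and $\mathcal H$ contains all fences, or some fixed $\ell$ occurs with every chain length. In each case the required hierarchy can be written down in polynomial time, so no advice is needed. □

## 6 Decomposing hierarchies

In this section we prove Proposition 2. Assume throughout that the hierarchy is $k$-free.

For $y\in\widehat Q$, let $\Gamma(y)$ be the union of all clusters that contain $y$ and have no member deeper than $y$. We first bound $|\Gamma(y)|$. Ports cross nothing, and adding them changes neither depths nor the meeting relation within $Q$. So the next two lemmas need only be proved in $Q$.

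**Lemma 2.** *The crossing graph of every cluster has diameter less than $k$ and at most $\kappa=(2k^2)^k$ vertices.*

*Proof.* Take a shortest path $t_0,\dots,t_\ell$ in a cluster, and choose a common lower bound $b_i$ of $t_{i-1}$ and $t_i$. No $b_i$ is below another $t_j$, since the path has no chord. Consequently the $b_i$ are distinct and pairwise incomparable, and we have an induced fence. Hence $\ell<k$.

Suppose a member $c$ has at least $2k^2$ neighbours in the cluster. For each neighbour $r$, choose a common lower bound $p_r$ of $c$ and $r$. Draw an arc from $r$ to each other neighbour above $p_r$. There is no fan of order $k$, so every outdegree is less than $k$. Every subgraph of the underlying graph then has a vertex of degree less than $2k$, so the graph is $2k$-colourable. It therefore has $k$ independent vertices. These vertices, their elements $p_r$, and $c$ induce a spider, a contradiction.

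The cluster thus has at most $\sum_{i<k}(2k^2)^i\le\kappa$ members. □

**Lemma 3.** *There is a constant $w$, depending only on $k$, such that $|\Gamma(y)|\le w$ for all $y$.*

*Proof.* Put $d=\operatorname{depth}(y)$ and $g=(3\kappa+2)k$. Let $A$ be a cluster containing $y$ whose members have depth at most $d$. Let $U$ consist of the elements $x\notin A$ of depth at most $d$ for which $A\cup\{x\}$ is a cluster. An antichain in $U$ forms a cluster together with $A$, so it has at most $\kappa$ members. We claim that $U$ has no chain of $2g$ elements.

Suppose it does. Then $d\ge2g-1$, and the upper half $z_1<\dots<z_g$ of that chain has depths at most $d-g$. Take $y=y_1<\dots<y_g$ with $\operatorname{depth}(y_i)=d-i+1$. Each $y_i$ is incomparable with each $z_j$. Indeed, the depths exclude $z_j\le y_i$, while $y_i\le z_j$ would imply $y\le z_j$.

For a pair $(i,j)$, consider the statement "$y_i$ meets $z_j$" and, for each $x\in A$, the three statements

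$$x\le y_i,\qquad x\text{ meets }y_i,\qquad x\text{ meets }z_j.$$

There are at most $3\kappa+1$ statements. Each remains true when $i$ or $j$ increases. Along the diagonal $i=j$, they are therefore all constant on some interval $I$ of $k$ consecutive indices. By monotonicity, they are constant on $I\times I$.

Fix $i\in I$, and put $A'=\{x\in A:x\not\le y_i\}$. Each member of $A'$ is incomparable with every $y_j$ and $z_j$ for $j\in I$. To see this for $y_j$, note that $y_j\le x$ would imply $y\le x$, hence $x=y\notin A'$.

There is a crossing path from $z_i$ to $y$ in $A\cup\{z_i\}$. Stop it at its first element that is at most $y_i$, and replace that element by $y_i$. This gives a crossing path between $y_i$ and $z_i$ in the antichain $A'\cup\{y_i,z_i\}$. Take a shortest one, $y_i=t_0,\dots,t_\ell=z_i$, with bottoms $b_1,\dots,b_\ell$ as in Lemma 2. Then $1\le\ell<k$.

Replace its two ends by the chains $(y_j)_{j\in I}$ and $(z_j)_{j\in I}$. If $b_s\le y_j$, then $y_j$ meets $t_s$. By constancy, $t_0$ meets $t_s$, which forces $s=1$. Likewise, $b_s\le z_j$ forces $s=\ell$. Choosing $i=\min I$ ensures that $b_1$ and $b_\ell$ are below their entire chains. No chain element is at most a bottom, since it would then be below two distinct $t_s$. We have an induced barbell of order $k$. This contradiction proves the claim.

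Partitioning $U$ by depth within $U$ now gives $|U|\le2g\kappa$. Every member of $\Gamma(y)$ is the last element added in some sequence that starts from $\{y\}$ and makes fewer than $\kappa$ such one-element extensions. Hence

$$|\Gamma(y)|\le\sum_{i<\kappa}(2g\kappa)^i\le(2g\kappa)^\kappa=:w.\qquad\square$$

In particular, every cluster has at most $w$ members.

Let $\widehat Q_{\ge d}$ be the set of elements of depth at least $d$. It is downward closed, and its maximal elements are exactly those of depth $d$. A *$d$-component* is a connected component of its comparability graph. The maximal elements of a $d$-component $L$ form a cluster: comparable elements share a maximal upper bound, and distinct maximal upper bounds of one element cross. Define

$$B_0(L)=\bigcup_{m\text{ maximal in }L}\Gamma(m),\qquad\text{so that }|B_0(L)|\le w^2.$$

**Lemma 4.** *Let $A$ be a cluster and $y$ a deepest member of $A$.*

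*(a) If $A$ intersects a $d$-component $L$, all members of $A$ of depth at most $d$ belong to $B_0(L)$.*

*(b) If $C$ is a $(d+1)$-component and $y\notin C$, all members of $A\cap C$ have depth at most $d+w$.*

*Proof.* Let $C'$ be a union of $e$-components. *Lift* $A$ in $C'$ by replacing each $x\in A\cap C'$ with some $x'\ge x$ of depth $e$. Necessarily $x'\in C'$.

The result is a cluster. Replacement elements have equal depth, so they are equal or incomparable. A replacement is not at most a member of $A\setminus C'$, since $A$ is an antichain. It is not above such a member either, since $C'$ is downward closed. Common lower bounds persist, so connectivity is preserved.

For (a), lift in all of $\widehat Q_{\ge d}$. The resulting cluster retains every member of depth at most $d$, has no deeper member, and contains a maximal element of $L$.

For (b), take $x\in A\cap C$. For each $e$ with $d<e\le\operatorname{depth}(x)$, lift in $C\cap\widehat Q_{\ge e}$. The element $y$ is retained and is still deepest. Thus $\Gamma(y)$ contains an element of each of these depths, and $\operatorname{depth}(x)-d\le w$. □

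Let $B(L)$ consist of the elements reachable from $B_0(L)$ in fewer than $w$ crossing steps, each step entering an element of depth in $\{d+1,\dots,d+w\}$. We allow zero steps. The crossing neighbours of an element at any one depth form a cluster together with that element. Each step therefore has at most $w^2$ choices, and

$$|B(L)|\le w^2\sum_{i<w}w^{2i}\le w^{2w+1}.$$

**Lemma 5.** *Let $L$ be a $d$-component, $A$ a cluster with deepest member $y$, and $\pi$ a port with $\pi\le x\in A$. Suppose that at least one of $y,\pi$ belongs to $L$, and that no $(d+1)$-component contains both. Then either $x\in B(L)$, or $y\notin L$ and $x$ is above every element of $L$.*

*Proof.* First suppose $\operatorname{depth}(x)\le d$. If $y\in L$, apply Lemma 4(a). Otherwise $\pi\in L$, so $x$ meets a maximal element of $L$. If $x$ equals or crosses some maximal element, then $x\in B_0(L)$. If not, its depth forces $x$ to be above every maximal element that it meets. Being above one such element makes $x$ meet all its crossing neighbours. Since the maximal elements form a cluster, $x$ is above all of $L$.

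Now suppose $\operatorname{depth}(x)>d$. Then $x$ and $\pi$ lie in one $(d+1)$-component $C$, and $y\notin C$. At least one of $x,y$ is in $L$, so $A$ intersects $L$. Follow a simple crossing path in $A$ from $x$ to $y$, and let $z$ be its first element outside $C$.

Since $z$ meets a member of $C$, it has depth at most $d$; otherwise it would belong to $C$. Lemma 4(a) gives $z\in B_0(L)$. By Lemma 4(b), all earlier elements of the path have depths in $\{d+1,\dots,d+w\}$. The path has fewer than $w$ steps, so $x\in B(L)$. □

We now build the tree of Proposition 2. Give each request a *location*, namely one of its deepest members. The location of a seed $r^\circ$ is the port $r^\circ$.

If $L$ is a $d$-component, so is its inverse $L^-$. Create a node for each distinct pair $(d,L\cup L^-)$. Its children are the nodes at level $d+1$ contained in $L\cup L^-$, together with the items located at elements of depth $d$ in $L\cup L^-$. The items under this node are exactly those located in $L\cup L^-$. Add a root above the nodes at level zero. Make the tree binary by merging the children of each node one at a time and contracting nodes with one child. All of this takes polynomial time.

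Every resulting item set $S$ is the union of the item sets of some children of one original node. If that node is the root, the sets in Proposition 2 are all empty, because a cluster and the ports below it lie in one $0$-component.

Otherwise, let the node be $(d,L\cup L^-)$, and put $B=B(L)\cup B(L^-)$. Consider a request with location $y$, a member $x$ of it, and a port $\pi\le x$, such that exactly one of the request and the seed of $\pi$ belongs to $S$. At least one of $y,\pi$ lies in $L\cup L^-$. They are not in a common $(d+1)$-component, since both items would then be under the same child. So Lemma 5 applies.

If the request is in $S$, apply the lemma to whichever of $L,L^-$ contains $y$. It gives $x\in B$. Hence ${\downarrow}T\setminus P_S$ is determined by $T\cap B$, and it takes at most $2^{|B|}$ values.

If the request is outside $S$, apply the lemma to whichever of $L,L^-$ contains $\pi$. For a member $x\notin B$, it shows that ${\downarrow}\{x\}\cap P_S$ is one of

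$$\emptyset,\qquad P_S\cap L,\qquad P_S\cap L^-,\qquad P_S.$$

These sets are closed under union, so ${\downarrow}T\cap P_S$ takes at most $4\cdot2^{|B|}$ values. Proposition 2 follows with $\tau=4^{1+w^{2w+1}}$. □

## 7 Related work

The closest result is that of Mauá and Cozman [11], which also appears in their broader study of specification languages [4]. We follow their propagation of positive evidence through conjunctions. Their edge-cover computation treats one role at a time; Proposition 2 takes the place of that independence.

Weighted model counting is polynomial in the domain size for each fixed two-variable sentence [16], also with counting quantifiers [10]. This extends to unary evidence [15], and to binary evidence of bounded Boolean rank [14] or bounded treewidth [9]. After the preprocessing in Section 4, these results handle each *fixed* hierarchy. They do not give Theorem 1, because their exponents grow with the vocabulary. Beame et al. [2] show that two-variable model counting is #P-complete when the sentence is part of the input.

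Closing independent uncertain facts under an ontology is the semantics studied by Jung and Lutz [7] for OWL 2 QL. Their dichotomy concerns a fixed query and ontology, with fact-specific probabilities. Ours concerns growing ontologies with one probability per root relation.

Several tools used here are established. Inclusion–exclusion over positive observations underlies Heckerman's Quickscore algorithm [6] and Skolemization with negative weights [16]. Tables indexed by the effect of each side of a cut on the other occur in the #SAT algorithm of Sæther, Telle and Vatshelle [12]. Interpolation is a standard method in counting reductions, and the periodicity in (2) is the familiar one for signed counts of independent sets in paths (compare [8]). Dujmović, Joret and Wood [5] bound the pathwidth of incomparability graphs of bounded-width orders without two long incomparable chains. Section 6 is similar in spirit, but it allows unbounded width and produces a branching decomposition.

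## 8 Extensions, and conclusion

Admissible evidence can be supplemented by a bounded number of arbitrary observations.

**Proposition 4.** *For fixed $k$ and $c$, Theorem 1 still holds if the evidence has at most $c$ further assignments, positive or negative, to groundings of any relations.*

*Proof.* Use $\mathbb P(\mathbf E\wedge\neg\varphi)=\mathbb P(\mathbf E)-\mathbb P(\mathbf E\wedge\varphi)$ to reduce to at most $2^c$ instances in which the extra concept assignments are positive and the extra binary assignments are negative. The latter make certain seed groundings false, all within a set $\mathcal D_0$ of at most $2c$ individuals. If one of these groundings is also assigned true, the probability is zero.

Otherwise proceed as in Section 4. In (1), the exponent of $1-\alpha_r$ increases by the number of these groundings of $r^\circ$ outside the selected rows and columns. This number depends only on which members of $\mathcal D_0$ contribute to the two port counts. For each port, keep one counter for each member of $\mathcal D_0$ and one for all other individuals. The same recursion applies, with $|U_S|,|V_S|\le(M+1)^{(2c+1)\tau}$. □

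In particular, over $k$-free hierarchies, the posterior probability of any grounding given admissible evidence of nonzero probability is computable in polynomial time. Some bound on observations of derived roles is necessary.

**Proposition 5.** *For the hierarchy with the single inclusion $s\sqsubseteq r$, inference is #P-hard if the evidence may contain any number of positive assignments to groundings of $r$.*

*Proof.* Let $G$ be as in Proposition 3, and use its vertices as the domain. Observe $r(u,v)$ for every edge, directed from left to right. Demand $\exists s$ at every left vertex and $\exists s^-$ at every right vertex. Recover the probability as a polynomial in $\alpha_s$ and $\alpha_r$ by interpolation.

Every consistent interpretation has at least $M$ true seed groundings. So the coefficient of $\alpha_s^N\alpha_r^{M-N}$ counts those with exactly one true seed grounding per edge and no others, in which the $s^\circ$-edges number $N$ and cover every vertex. That coefficient is $\operatorname{pm}(G)$. □

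To conclude, role inclusions can be added to DL-Lite Bayesian networks while keeping exact polynomial inference for admissible evidence, and four patterns mark the limit for hereditary classes. Several questions remain. Our exponent grows very quickly with $k$, although Example 2 shows that forests are inexpensive. We have not determined whether the lower bound persists when definitions cannot mention seeds. Finally, the algorithm relies on cancellation, so most probable explanations over a hierarchy require a different approach.
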